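\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,enumitem,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}[section]
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Co}{\mathbb C}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\id}{\operatorname{id}}
\renewcommand{\Re}{\operatorname{Re}}
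\newcommand{\MI}{\mathrm I}
\newcommand{\qchannel}{\mathsf{QChan}}
\newcommand{\dnorm}[1]{\|#1\|_\diamond}
\newcommand{\opnorm}[1]{\|#1\|_\infty}
\newcommand{\hsnorm}[1]{\|#1\|_2}
\newcommand{\trnorm}[1]{\|#1\|_1}
\newcommand{\HA}{\mathcal H_{\mathrm A}}
\newcommand{\HB}{\mathcal H_{\mathrm B}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\ps}{p_{\mathrm s}}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\pk}{p_{\mathrm m}}
\allowdisplaybreaks

\title{The price of fixed inputs in incoherent tomography\\ of low-rank quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Oufkir learn a channel with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$ to diamond-norm error $\epsilon$ from $\widetilde O(d_1d_2r^2/\epsilon^2)$ queries without quantum memory. Their protocol updates the input state $O(\log(2d_1))$ times. We ask whether adaptive measurements can take the place of these updates. Throughout, $\epsilon$ is below an absolute constant.
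\begin{itemize}
\item Suppose that $r\ge12$, $\max\{r,d_2\}\le d_1\le rd_2/2$ and $\epsilon\ge\min\{r,d_2\}^{-1/6}$. If the inputs are chosen in advance, then $\Omega(d_1^2r/\epsilon^4)$ queries are necessary, even with arbitrary ancillas and fully adaptive single-copy measurements. When also $rd_2=O(d_1)$, we match this bound, and the complexity with fixed inputs is $\widetilde\Theta(d_1d_2r^2/\epsilon^4)$. The main tool is Hardy's inequality, applied to the posterior of a nuisance parameter.
\item For $d_1=d_2=d$, $r=5$ and $\epsilon\ge d^{-1/4}$, adaptive single-copy measurements of the Choi state need $\Omega(d^2\log(1/\epsilon)/\epsilon^2)$ copies.
\item For all dimensions and ranks, one change of the input state, together with adaptive measurements, restores the rate $\widetilde O(d_1d_2r^2/\epsilon^2)$.
\end{itemize}
\end{abstract}

\section{Introduction}

In quantum channel tomography, a learner sends states through an unknown device, measures what comes out, and reports a classical description of the device. A standard method sends half of a maximally entangled state every time and performs tomography of the resulting Choi state \cite{DL01,Alt03,SKKG22}. This method needs only one source of states, and it leaves every design choice to the detector.

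We consider the number of queries needed to learn a channel $\calE:\mathcal L(\Co^{d_1})\to\mathcal L(\Co^{d_2})$ of Kraus rank at most $r$ to diamond-norm error $\epsilon$, with probability at least $2/3$. With quantum memory, $O(d_1d_2r/\epsilon^2)$ Choi states suffice \cite{MB25}. No choice of inputs does better when the dilation rate $\tau=rd_2/d_1$ is bounded away from $1$ \cite{CGOYZ26}.

An \emph{incoherent} learner has no quantum memory and measures after every query. Chen and Oufkir \cite{CO26} showed that the complexity is then $\widetilde\Theta(d_1d_2r^2/\epsilon^2)$. Choi states attain this rate, with no logarithmic loss, if the channel is \emph{gapped}, meaning that its non-zero Choi eigenvalues are $\Omega(d_1/r)$. For general channels, their protocol searches for a good input state by $O(\log(2d_1))$ adaptive updates, while the measurement stays Haar-random.

One might expect that the adaptivity could be moved from the source to the detector. The obstacle in the general case is the presence of small Choi eigenvalues. In state tomography, adaptive measurements remove exactly this obstacle, by learning the large eigenvectors and projecting them away \cite{CHLLS23}. A measurement on the reference half of a Choi state can also steer the input after the query has been made.

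\begin{question}\label{question}
Can an incoherent protocol attain the optimal rate with inputs that are chosen in advance, if its measurements may be fully adaptive?
\end{question}

We show that in general it cannot. For channels that shrink the dimension and have nearly the smallest possible Kraus rank, fixing the inputs turns $1/\epsilon^2$ into $1/\epsilon^4$ over a polynomial range of accuracies. On the other hand, a single change of input is always enough, up to logarithmic factors. The number of input updates in \cite{CO26} can therefore be reduced to one, and not to zero.

\subsection{Main results}

We write $\qchannel^r_{d_1,d_2}$ for the class of channels above, and assume $d_2\ge2$, $r\le d_1d_2$ and $d_1\le rd_2$ as in \cite{CO26}. An incoherent protocol has \emph{fixed inputs} if its sequence of input states depends only on its private randomness. The inputs may differ between queries and may be entangled with references of any size. Each measurement acts jointly on the output and the reference, and may depend on all earlier outcomes. A \emph{Choi-state protocol} is the special case in which every input is maximally entangled. Below, $\epsilon_0>0$ is an absolute constant and
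\[
q:=\min\{r,d_2\}.
\]

Our main result is a lower bound for all fixed-input protocols.

\begin{theorem}[Lower bound for fixed inputs, Theorem~\ref{thm:lb} restated]\label{thm:intro-lb}
Let $r\ge12$, $\max\{r,d_2\}\le d_1\le rd_2/2$ and $d_2^{-1/2}\le\epsilon\le\epsilon_0$. A fixed-input incoherent protocol that learns $\qchannel^r_{d_1,d_2}$ to diamond-norm error $\epsilon$ makes
\[
\Omega\!\left(\frac{d_1^2r}{\epsilon^2}\,\min\Bigl\{\frac1{\epsilon^2},\,q^{1/3}\Bigr\}\right)
\]
queries.
\end{theorem}

We pair it with two upper bounds, which hold for all dimensions and ranks.

\begin{theorem}[Upper bounds, Theorems~\ref{thm:zero} and~\ref{thm:one} restated]\label{thm:intro-ub}
Let $0<\epsilon\le1$. A Choi-state protocol learns $\qchannel^r_{d_1,d_2}$ to diamond-norm error $\epsilon$ with
\[
O\!\left(\frac{d_1d_2r^2}{\epsilon^4}\log^6(2d_1)\right)
\]
queries. An incoherent protocol that changes its input state once does so with
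\[
O\!\left(\frac{d_1d_2r^2}{\epsilon^2}\log^4(2d_1)\right)
\]
queries. Both protocols adapt their measurement $O(\log(2d_1))$ times.
\end{theorem}

Since $d_1^2r=d_1d_2r^2/\tau$, the fixed-input bounds meet when the dilation rate is bounded.

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:intro-lb}, if $\tau=O(1)$ and $\epsilon\ge q^{-1/6}$, the query complexity of fixed-input incoherent tomography is $\widetilde\Theta(d_1d_2r^2/\epsilon^4)$.
\end{corollary}

For example, take $(d_1,d_2,r)=(d^2,d,2d)$. These are the devices that receive two qudits, add one ancilla qubit, apply a unitary and return one qudit. For $d^{-1/6}\le\epsilon\le\epsilon_0$, learning them takes $\widetilde\Theta(d^5/\epsilon^4)$ incoherent queries with fixed inputs, and $\widetilde\Theta(d^5/\epsilon^2)$ with one change of input.

Theorem~\ref{thm:intro-lb} gives no separation when $d_1=d_2$. In that case we prove a smaller one for Choi-state protocols, already at constant rank.

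\begin{theorem}[Lower bound for equal dimensions, Theorem~\ref{thm:square} restated]\label{thm:intro-square}
Let $d^{-1/4}\le\epsilon\le\epsilon_0$. A Choi-state protocol that learns $\qchannel^5_{d,d}$ to diamond-norm error $\epsilon$ makes $\Omega(d^2\log(1/\epsilon)/\epsilon^2)$ queries.
\end{theorem}

Thus the gap assumption cannot be removed from the $O(d_1d_2r^2/\epsilon^2)$ Choi-state bound of \cite{CO26} even for equal dimensions, whatever single-copy measurements and estimator are used. At $\epsilon=d^{-1/4}$ the loss is of order $\log d$. Table~\ref{tab:rates} compares the models in the regime where our bounds are tight.

\begin{table}[ht]
\centering
\caption{Query complexity under the assumptions of Corollary~\ref{cor:tight}.}\label{tab:rates}
\vspace{2mm}
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
Incoherent, fixed inputs & $\widetilde O(d_1d_2r^2/\epsilon^4)$, Theorem~\ref{thm:zero} & $\Omega(d_1d_2r^2/\epsilon^4)$, Theorem~\ref{thm:lb}\\[3pt]
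Incoherent, one input change & $\widetilde O(d_1d_2r^2/\epsilon^2)$, Theorem~\ref{thm:one} & $\Omega(d_1d_2r^2/\epsilon^2)$ \cite{CO26}\\[3pt]
Coherent, fixed inputs & $O(d_1d_2r/\epsilon^2)$ \cite{MB25} & $\Omega(d_1d_2r/\epsilon^2)$ \cite{CGOYZ26}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of techniques}

\textbf{The hard family.} Nonadaptive measurements already learn the Choi state to trace distance $\epsilon$ from $O(d_1d_2r^2/\epsilon^2)$ copies. Our hard channels must therefore be much closer in Choi distance than in diamond distance. They have three groups of Kraus operators.

The \emph{signal} acts with amplitude $1$ on a tiny input subspace $\calA_0$, and with amplitude $\alpha=\Theta(\epsilon)$ on the range of an unknown isometry $J$. An input in superposition over these two subspaces reveals $J$ at first order in $\alpha$, so the learner has to find $J$. The \emph{bulk} restores trace preservation. It depends on $J$ only at order $\alpha^2$, and learning $J$ from it costs $1/\epsilon^4$. The \emph{mask} depends on an independent random matrix $T$ and not on $J$.

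Inputs chosen in advance rarely hit $\calA_0$, so the signal has very small weight in the output. This is harmless if the measurement can filter out the other Kraus operators. The purpose of the mask is to prevent such filtering.

\medskip\noindent\textbf{A noise floor from Hardy's inequality.} To filter out the mask, the learner needs measurement outcomes $L$ to which the mask contributes a very small probability $\pk(L)$. We bound the expectation of $1/\pk(L)$ for every adaptive choice of measurements. As a function of $T$, this quantity is dominated by an inverse-square potential in $\Theta(r)$ real variables. Hardy's inequality bounds its posterior mean by $O(r^{-2})$ times the Fisher information of the posterior in those variables. The variables depend on $L$, and hence on the history. After we sum over outcomes, however, the normalization of the measurement removes this dependence.

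\medskip\noindent\textbf{From the noise floor to the lower bounds.} The noise floor bounds the Fisher information about $J$. As in \cite{CO26}, a log-Sobolev inequality and Fano's inequality then give a query bound. For equal dimensions, the unknown is a single vector, and partial knowledge of it speeds up further learning. We show that $d^2/\epsilon^2$ queries multiply this knowledge by at most a constant, which produces the logarithm.

\medskip\noindent\textbf{Upper bounds.} The two-batch estimator of \cite{CO26} reports the input directions on which it may be inaccurate. We keep the worse half of them and repeat, obtaining Choi states of the restricted channel by postselection on the reference. The postselection loss is cancelled by the smaller dimension. Gluing the estimates together loses a square root on the coherences between different levels, and this gives $1/\epsilon^4$. Alternatively, the nested subspaces determine one input state that is good for the whole channel.

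\subsection{Related work}

\textbf{Incoherent channel tomography.} The closest work is \cite{CO26}, whose lower bound $\Omega(d_1d_2r^2/\epsilon^2)$ is, to our knowledge, the best previous one for fixed inputs with adaptive measurements. At full Kraus rank, nonadaptive protocols are optimal \cite{Ouf23,BGM26}. The lower bounds in \cite{BGM26,CO26} pass through the Choi trace distance, so they cannot detect the effect studied here. Afham, Sen and Tomamichel \cite{AST26} run the adaptive estimator of \cite{CHLLS23} on Choi states, and our lower bounds apply to protocols of this kind.

\medskip\noindent\textbf{Coherent channel tomography.} Mele and Bittel \cite{MB25} showed that collective measurements of Choi states give diamond-norm guarantees with no loss over the trace-norm rate. By Corollary~\ref{cor:tight}, this fails for single-copy measurements. Zheng, Wang, Yu and Zhang \cite{ZWYZ26} prove a cost of nonadaptivity for unitary tomography with sequential queries and bounded ancillas. In their model the measurements are also fixed in advance. Like them, we use randomness that is hidden from the experiments and revealed in the analysis.

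\medskip\noindent\textbf{Techniques.} Bounds on the trace of the single-copy Fisher information go back to Gill and Massar \cite{GM00}. The passage to mutual information through a log-Sobolev inequality appears in \cite{ALPC19}, and in tomography in \cite{NZ26,CO26}. The integration by parts behind Hardy's inequality is familiar in statistics from shrinkage estimation \cite{Ste81}. We do not know of an earlier use of it against adaptive measurements. Lemma~\ref{lem:random} is a standard estimate on the entanglement of random subspaces; see \cite{HLW06}. Geometric growth of information was used by Simchowitz, El Alaoui and Recht \cite{SER18} to prove logarithmic lower bounds for finding an eigenvector.

\subsection{Discussion}

Our results answer Question~\ref{question} in the negative. In the regime of Corollary~\ref{cor:tight}, they also show that quantum memory saves a factor $\widetilde\Theta(r/\epsilon^2)$ when the inputs are fixed, compared with $\widetilde\Theta(r)$ when they are not.

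Some restrictions on the parameters are unavoidable. At $\tau=1$ every channel is gapped, because its Stinespring isometry is unitary, so fixed inputs are optimal. The $1/\epsilon^4$ law must also stop as $\epsilon\to0$, since $O(d_1^3d_2^3/\epsilon^2)$ nonadaptive queries always suffice \cite{BGM26}. We do not claim that our threshold $q^{-1/6}$ is sharp. We also leave open whether fixed inputs can cost a polynomial factor when $d_1=d_2$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and collects standard tools. Section~\ref{sec:lower} proves the two lower bounds, with their technical lemmas in Section~\ref{sec:lb-tech}. Section~\ref{sec:upper} proves the upper bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels and Kraus stacks}

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Schatten norms are $\|\cdot\|_p$, and $\ip LK=\tr(L^\dagger K)$. Gradients with respect to complex matrices refer to the real inner product $\Re\ip\cdot\cdot$.

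Let $\HA=\Co^{d_1}$, $\HB=\Co^{d_2}$ and $\kett K=\sum_aK\ket a\otimes\ket a$. A channel with Kraus operators $K_i$ has Choi operator $C_\calE=\sum_i\kett{K_i}\bbra{K_i}$ and Choi state $C_\calE/d_1$. The diamond norm of a linear map $\Phi$ is the supremum of $\trnorm{(\Phi\otimes\id)(X)}$ over all operators $X$, Hermitian or not, with $\trnorm X\le1$ \cite{Wat18}.

A \emph{stack} $K$ of length $m$ is a list $K_1,\dots,K_m$ of maps into $\HB$, viewed as one matrix with $md_2$ rows. Thus $K^\dagger K=\sum_iK_i^\dagger K_i$, and a stack on $\HA$ defines a channel exactly when it is an isometry. For $z\in\Co^m$ and a matrix $L$, put
\[
K[z]=\sum_iz_iK_i,\qquad
\mu(K)=\max_{\|z\|=1}\opnorm{K[z]}^2,\qquad
p_K(L)=\sum_i|\ip L{K_i}|^2 .
\]
Along a differentiable curve of stacks,
\begin{equation}\label{eq:deriv}
\dot p_K(L)=2\Re\ip L{\dot K[z]},\qquad\text{where } z_i=\overline{\ip L{K_i}}\ \text{ and }\ \|z\|^2=p_K(L).
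\end{equation}

\subsection{Single-query testers}

Consider one query whose input has marginal $\sigma$ on $\HA$. Its outcome law is obtained by pairing $C_\calE$ with a positive operator-valued measure of total mass $I\otimes\sigma^{\mathrm T}$ \cite[Section~2.2]{CO26}. Take the density of this measure with respect to its trace, and diagonalize it. This refines the outcome, which can only help the learner.

In the lower bounds we may therefore assume that each outcome carries a $d_2\times d_1$ matrix $L$ with $\hsnorm L=1$, and that its law under the Kraus stack $K$ is $p_K(L)\,d\nu$. Here the measure $\nu$ does not depend on the channel, and
\begin{equation}\label{eq:tester}
\int|\ip LM|^2\,d\nu=\tr(M\sigma M^\dagger)\qquad\text{for every }M\in\Co^{d_2\times d_1}.
\end{equation}
Taking $M$ of rank one and summing over bases gives
\begin{equation}\label{eq:marginals}
\int L^\dagger L\,d\nu=d_2\sigma,\qquad\int LL^\dagger\,d\nu=I,\qquad\int d\nu=d_2 .
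\end{equation}

Once the private randomness of a fixed-input protocol is fixed, query $t$ has a deterministic marginal $\sigma_t$. Its measure $\nu_t$ depends on the earlier outcomes. We write
\[
\Sigma=\sum_{t=1}^n\sigma_t,\qquad \tr\Sigma=n .
\]
The transcript $Z$ has likelihood $\prod_tp_K(L_t)$ with respect to a measure that does not depend on $K$.

Suppose that $K$ depends smoothly on a parameter. By \eqref{eq:deriv}, $\nabla p_K$ vanishes wherever $p_K$ does. Since $\int p_K\,d\nu_t=1$, the scores $\nabla\log p_K(L_t)$ are martingale differences. We read $\|\nabla p_K\|^2/p_K$ as zero where $p_K=0$.

\subsection{Haar measure and mutual information}

\begin{fact}[{\cite[Theorems~5.16 and~5.17]{Mec19}}]\label{fact:lsi}
Let $R$ be Haar-random in $\mathbb U_N$, with the Hilbert--Schmidt metric. Every Lipschitz function $f$ satisfies $\operatorname{Ent}(f^2)\le(C/N)\E\|\nabla f\|^2$. If $f$ is $1$-Lipschitz, then $\Pr\{f\ge\E f+u\}\le e^{-cNu^2}$ for all $u\ge0$.
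\end{fact}

\begin{lemma}[Information inequalities]\label{lem:info}
Let $R$ be Haar-random in $\mathbb U_N$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $Z$ is the transcript of $n$ queries to a stack $K$ that depends smoothly on $R$, then
\[
\MI(R;Z)\lesssim\frac1N\sum_{t=1}^n\E\int\frac{\|\nabla_Rp_K\|^2}{p_K}\,d\nu_t .
\]
\item Let $Z$ be any random variable, let $f_z$ be $1$-Lipschitz for each $z$, and let $R'$ be Haar-random and independent of $Z$. Then
\[
\E f_Z(R)^2\le2\E f_Z(R')^2+\frac{C\,(1+\MI(R;Z))}N .
\]
\item Let $\Xi,Z$ be any random variables. Suppose that an event has probability at least $\beta$, and that it has probability at most $\eta\le1$ when $R$ and $Z$ are instead drawn independently from their laws given $\Xi$. Then $\MI(R;Z\mid\Xi)\ge\beta\log(1/\eta)-\log2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The mutual information is the integral over transcripts of the entropy functional of the likelihood. Apply Fact~\ref{fact:lsi} to the square root of the likelihood, which is Lipschitz, and use orthogonality of the scores.

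(ii) Let $m_z=\E f_z(R')$. Concentration gives $\E\exp(cN(f_z(R')-m_z)^2)\le2$. The variational formula for relative entropy then gives $cN\E(f_Z(R)-m_Z)^2\le\MI(R;Z)+\log2$.

(iii) This is Fano's inequality: apply data processing to the indicator of the event.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lb}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $r\ge12$, $\max\{r,d_2\}\le d_1\le rd_2/2$ and $d_2^{-1/2}\le\epsilon\le\epsilon_0$. If an $n$-query fixed-input incoherent protocol learns every channel in $\qchannel^r_{d_1,d_2}$ to diamond-norm error $\epsilon$ with probability at least $2/3$, then
\[
n\ge c\,\frac{d_1^2r}{\epsilon^2}\min\bigl\{\epsilon^{-2},q^{1/3}\bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:square}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $d^{-1/4}\le\epsilon\le\epsilon_0$. If an $n$-query Choi-state protocol learns every channel in $\qchannel^5_{d,d}$ to diamond-norm error $\epsilon$ with probability at least $2/3$, then $n\ge c\,d^2\log(1/\epsilon)/\epsilon^2$.
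\end{theorem}

In both theorems, a small $\epsilon_0$ forces the input and output dimensions to be large. The bound $n\ge cd_1d_2r^2/\epsilon^2$ of \cite[Theorem~4.1]{CO26} also applies, so we may assume
\begin{equation}\label{eq:n-large}
n\ge d_1d_2r^2 .
\end{equation}

\subsection{Main proof}

\paragraph{The mask.}
Let $\calA_1\subseteq\HA$ be a subspace of dimension $a$, with projector $P_1$ and a chosen orthonormal basis. Let $m\ge2$ satisfy $a\le md_2$. Fix an isometric stack $V$ of length $\lceil a/d_2\rceil\le m$ on $\calA_1$. For a stack $T$ of length $m$ on $\calA_1$ with $\opnorm T\le1/2$, define
\begin{equation}\label{eq:mask}
N_T=\frac1{\sqrt2}\begin{pmatrix}T\\V\sqrt{I-T^\dagger T}\end{pmatrix}P_1,
\qquad\text{so that}\qquad N_T^\dagger N_T=\tfrac12P_1 .
\end{equation}
We always draw $T$ from the truncated Gaussian prior of Lemma~\ref{lem:prior}.

\paragraph{The hard family.}
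Set
\[
m=\Bigl\lfloor\frac r6\Bigr\rfloor,\qquad
a=\Bigl\lfloor\frac{d_1}6\Bigr\rfloor,\qquad
k=\Bigl\lceil\frac{\max\{r,d_2\}}{24}\Bigr\rceil,\qquad
b=\Bigl\lceil\frac m{\lfloor d_2/2\rfloor}\Bigr\rceil .
\]
The assumptions of Theorem~\ref{thm:lb} give $m\ge2$, $a+b\le d_1$, and
\begin{equation}\label{eq:sizes}
k\le\frac{d_1}{12}\le a\le\frac{d_1}6\le md_2,\qquad
k\asymp\frac{rd_2}q,\qquad
b\lesssim\frac k{d_2}\le\epsilon^2k .
\end{equation}
Split $\HB=\calB_0\oplus\calB_1$ with $\dim\calB_0=\lfloor d_2/2\rfloor$. Use the columns of a Haar-random unitary $W$ to split $\HA=\calA_0\oplus\calA_1\oplus\calA_2$, with dimensions $b$, $a$ and $d_1-a-b$. Let $P_0,P_1,P_2$ be the projectors, and let $\ket{v_1},\dots,\ket{v_b}$ be the basis of $\calA_0$.

Divide $\{1,\dots,m\}$ into $b$ nonempty groups of sizes $m_j\le\lfloor d_2/2\rfloor$. For $i$ in group $j$, set $U_i=m_j^{-1/2}\ketbra{u_i}{v_j}$, where the vectors $\ket{u_i}\in\calB_0$ are orthonormal within each group. Then $U^\dagger U=P_0$.

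Given $W$, draw $T$ and the following three Haar-random isometries independently:
\[
J:\Co^k\to\calA_1,\qquad
G:\Co^k\to\Co^m\otimes\calB_1,\qquad
F:\HA\to\Co^{\lceil r/2\rceil}\otimes\HB .
\]
They exist by \eqref{eq:sizes} and $d_1\le rd_2/2$. We view $G$ and $F$ as stacks. For $0<\alpha\le1/2$, put
\begin{equation}\label{eq:gamma}
\gamma=\sqrt{1/2}-\sqrt{1/2-\alpha^2}\le\alpha^2 .
\end{equation}
The Kraus operators of the channel $\calE_J$ are those of the signal, bulk and mask stacks
\begin{equation}\label{eq:family}
K_{\mathrm s}=U+\alpha GJ^\dagger,\qquad
K_{\mathrm b}=F\bigl(P_2+\tfrac1{\sqrt2}P_1-\gamma JJ^\dagger\bigr),\qquad
K_{\mathrm m}=N_T .
\end{equation}
Since $U^\dagger G=0$, their Gram matrices are
\[
P_0+\alpha^2JJ^\dagger,\qquad P_2+\tfrac12P_1-\alpha^2JJ^\dagger,\qquad\tfrac12P_1,
\]
and these sum to $I$. The total length is at most $3m+\lceil r/2\rceil\le r$, so $\calE_J\in\qchannel^r_{d_1,d_2}$. We write $p=\ps+\pb+\pk$ for the corresponding decomposition of the outcome density.

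The stack $FJ$ is again a Haar-random isometry. Lemma~\ref{lem:random} therefore gives
\begin{equation}\label{eq:mus}
\E\mu(F)\lesssim\frac{d_1}{rd_2},\qquad
\E\mu(FJ)+\E\mu(G)\lesssim\frac k{rd_2}\asymp\frac1q .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $\alpha=C_1\epsilon$, where $C_1\ge1$ is an absolute constant chosen below and $\epsilon_0\le1/(2C_1)$. Fix the private randomness so that the success probability, averaged over the hard family, is at least $2/3$.

The protocol may spend many queries on a few input directions, and we first set these aside. Let $Q\preceq P_1$ project onto the eigenvectors of $P_1\Sigma P_1$ in $\calA_1$ with eigenvalue at most $12n/a$. Then
\begin{equation}\label{eq:light}
\operatorname{rank}Q\ge\frac{11}{12}a,\qquad\opnorm{Q\Sigma Q}\lesssim\frac n{d_1}.
\end{equation}
Generate $J$ as $RJ_0$, where $J_0$ is a Haar-random isometry into $\calA_1$, and $R$ is an independent Haar-random unitary of $\ran Q$, extended by the identity. This does not change the law of the channel. Let $\Xi=(W,T,F,G,J_0)$. We bound $\MI(R;Z\mid\Xi)$ from both sides.

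\medskip\noindent\textbf{Information needed by the learner.}
By \eqref{eq:light}, $\E\hsnorm{(P_1-Q)J_0}^2\le k/12$. Together with \eqref{eq:mus} and Markov's inequality, this shows that with probability at least $2/3$,
\begin{equation}\label{eq:good}
\hsnorm{QJ_0}^2\ge\frac k2\qquad\text{and}\qquad\mu(G)\le\frac{Ck}{md_2}.
\end{equation}
Fix such a value of $\Xi$, and let $J'=R'J_0$. By Lemma~\ref{lem:sep}, $\hsnorm{J-J'}^2\ge k/2$ implies $\dnorm{\calE_J-\calE_{J'}}\ge c\alpha$. We choose $C_1$ so that $c\alpha>2\epsilon$.

Put $Y=QJ_0$. We have
\[
\hsnorm{J-J'}^2=2\hsnorm Y^2-2\Re\tr(R'^\dagger RYY^\dagger).
\]
So if one estimate is within $\epsilon$ of both $\calE_J$ and $\calE_{J'}$, then $\Re\tr(R'^\dagger RYY^\dagger)\ge k/4$. For fixed $R'$, this function of $R$ has mean zero and is $\sqrt k$-Lipschitz. By Fact~\ref{fact:lsi}, any given estimate is therefore accurate with probability at most $e^{-ckd_1}$ over $R$.

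The event that \eqref{eq:good} holds and the protocol succeeds has probability at least $1/3$. Since $d_1$ is large, Lemma~\ref{lem:info}(iii) gives
\begin{equation}\label{eq:need}
\MI(R;Z\mid\Xi)\ge c\,kd_1 .
\end{equation}

\medskip\noindent\textbf{The gradient.}
Move $R$ with unit speed. Then $\dot J=Q\dot J$ and $\hsnorm{\dot J}\le1$. The mask does not move, while
\[
\dot K_{\mathrm s}=\alpha G\dot J^\dagger Q,\qquad
\dot K_{\mathrm b}=-\gamma F(\dot JJ^\dagger+J\dot J^\dagger).
\]
By \eqref{eq:deriv}, the Cauchy--Schwarz inequality and $\hsnorm L=1$,
\[
|\dot p_{\mathrm s}|\le2\alpha\sqrt{\ps\,\mu(G)}\,\hsnorm{LQ},\qquad
|\dot p_{\mathrm b}|\le2\gamma\sqrt{\pb}\,\Bigl(\sqrt{\mu(F)}\,\hsnorm{LJ}+\sqrt{\mu(FJ)}\Bigr).
\]
Hence
\begin{equation}\label{eq:gradient}
\frac{\|\nabla_Rp\|^2}p\lesssim
\underbrace{\alpha^4\bigl(\mu(F)\hsnorm{LJ}^2+\mu(FJ)\bigr)}_{\text{bulk}}
+\underbrace{\alpha^2\mu(G)\,\hsnorm{LQ}^2\,\frac{\ps}p}_{\text{signal}} .
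\end{equation}
We apply $\sum_t\E\int(\cdot)\,d\nu_t$ to each term, and express the results through
\[
x:=\frac{n\alpha^2}{d_1^2r}.
\]

\medskip\noindent\textbf{Information from the bulk.}
By \eqref{eq:marginals}, $\int\hsnorm{LJ}^2d\nu_t=d_2\tr(J^\dagger\sigma_tJ)$ for every history. The state $\sigma_t$ is deterministic, $\E JJ^\dagger=(k/d_1)I$, and $F$ is independent of $J$. By \eqref{eq:mus}, the bulk term contributes at most a constant times
\begin{equation}\label{eq:bulk}
n\alpha^4d_2\Bigl(\frac{d_1}{rd_2}\cdot\frac k{d_1}+\frac k{rd_2}\Bigr)=2kd_1^2\,\alpha^2x .
\end{equation}

\medskip\noindent\textbf{Information from the signal.}
In this step we first condition on $G$. By \eqref{eq:tester} and \eqref{eq:sizes}, the total weight of the signal is
\begin{equation}\label{eq:weight}
\sum_t\E\int\ps\,d\nu_t=\E\tr\bigl(\Sigma(P_0+\alpha^2JJ^\dagger)\bigr)=\frac{n(b+\alpha^2k)}{d_1}\lesssim\frac{n\alpha^2k}{d_1}.
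\end{equation}
Next, condition also on $W,F,J$. This fixes $Q$, the signal and the bulk, and leaves $T$ with its prior law. Lemma~\ref{lem:floor} applies by \eqref{eq:n-large}. Using \eqref{eq:light} and averaging over $W,F,J$, we get
\begin{equation}\label{eq:floor-used}
\sum_t\E\int\frac{\hsnorm{LQ}^4}{\pk}\,d\nu_t\lesssim\frac{n^2d_2}{d_1r^2}.
\end{equation}
Since $p\ge\sqrt{\ps\pk}$, we have $\ps/p\le\sqrt{\ps/\pk}$. The Cauchy--Schwarz inequality with \eqref{eq:weight} and \eqref{eq:floor-used} gives
\[
\sum_t\E\int\hsnorm{LQ}^2\,\frac{\ps}p\,d\nu_t\lesssim\frac{\alpha n^{3/2}\sqrt{kd_2}}{d_1r}
\]
for every $G$. Now average over $G$, using \eqref{eq:mus} and $k/d_2\asymp r/q$. The signal term contributes at most a constant times
\begin{equation}\label{eq:signal}
\alpha^2\cdot\frac k{rd_2}\cdot\frac{\alpha n^{3/2}\sqrt{kd_2}}{d_1r}\asymp kd_1^2\,\frac{x^{3/2}}{\sqrt q}.
\end{equation}

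\medskip\noindent\textbf{Conclusion.}
Apply Lemma~\ref{lem:info}(i) given $\Xi$, with $N=\operatorname{rank}Q\asymp d_1$. By \eqref{eq:gradient}, \eqref{eq:bulk} and \eqref{eq:signal},
\[
\MI(R;Z\mid\Xi)\lesssim kd_1\Bigl(\alpha^2x+\frac{x^{3/2}}{\sqrt q}\Bigr).
\]
Comparison with \eqref{eq:need} yields $x\ge c\min\{\alpha^{-2},q^{1/3}\}$. Substituting $\alpha=C_1\epsilon$ proves the theorem.
\end{proof}

\subsection{Equal input and output dimensions}

\paragraph{The hard family.}
Let $\HA=\HB=\Co^d$, fix a unit vector $\ket0$, and let $\calA_1$ be its orthogonal complement. Use the mask \eqref{eq:mask} with $m=2$ and $a=d-1$; it has length $3$. Let $v=Rv_0$, where $v_0\in\calA_1$ is a fixed unit vector and $R$ is a Haar-random unitary of $\calA_1$, independent of $T$. With $\alpha=4\epsilon$ and $\gamma$ as in \eqref{eq:gamma}, add the two Kraus operators
\[
K_{\mathrm s}=\ketbra00+\alpha\ketbra vv,\qquad
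K_{\mathrm b}=\tfrac1{\sqrt2}P_1-\gamma\ketbra vv .
\]
This defines a channel $\calE_v\in\qchannel^5_{d,d}$, again with outcome density $p=\ps+\pb+\pk$.

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Fix the private randomness as before. Here $\sigma_t=I/d$ for all $t$. Let $\MI_t=\MI(R;Z_{\le t}\mid T)$, where $Z_{\le t}$ consists of the first $t$ outcomes.

\medskip\noindent\textbf{Information needed by the learner.}
Evaluating two channels of the family on $\ketbra v0$ gives
\[
\dnorm{\calE_v-\calE_{v'}}\ge\alpha\sqrt{1-|\langle v|v'\rangle|^2}.
\]
If one estimate is within $\epsilon$ of both, then $|\langle v|v'\rangle|^2\ge3/4$. For fixed $v'$, this has probability $4^{-(d-2)}$. Since $d$ is large, Lemma~\ref{lem:info}(iii) gives $\MI_n\ge d/2$.

\medskip\noindent\textbf{The gradient.}
For $w\in\calA_1$, put $\phi_L(w)=(\|Lw\|^2+\|P_1L^\dagger w\|^2)^{1/2}$. This is a seminorm in $w$, and \eqref{eq:marginals} gives
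\begin{equation}\label{eq:phi}
\int\phi_L(w)^2\,d\nu_t\le2\|w\|^2 .
\end{equation}
By \eqref{eq:deriv},
\[
\frac{\|\nabla_Rp\|^2}p\lesssim\alpha^4\phi_L(v)^2+\alpha^2\phi_L(v)^2\,\frac{\ps}p .
\]
For $\lambda>0$ we have $\phi_L\le\sqrt{\lambda\pk}+(\phi_L-\sqrt{\lambda\pk})_+$, and therefore
\[
\phi_L(v)^2\,\frac{\ps}p\le2\lambda\ps+2\bigl(\phi_L(v)-\sqrt{\lambda\pk}\bigr)_+^2 .
\]
Define $f_t(w)\ge0$ by $f_t(w)^2=\int(\phi_L(w)-\sqrt{\lambda\pk})_+^2\,d\nu_t$. Since $\int\ps\,d\nu_t\le2/d$, we obtain
\begin{equation}\label{eq:square-fisher}
\int\frac{\|\nabla_Rp\|^2}p\,d\nu_t\lesssim\alpha^2\Bigl(\alpha^2+\frac\lambda d+f_t(v)^2\Bigr).
\end{equation}

\medskip\noindent\textbf{The value of partial knowledge.}
The function $f_t$ is determined by $T$ and $Z_{\le t-1}$. By \eqref{eq:phi}, it is $\sqrt2$-Lipschitz. Let $v'$ be a uniform unit vector in $\calA_1$, independent of everything else. Lemma~\ref{lem:info}(ii), applied given $T$, shows that
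\begin{equation}\label{eq:partial}
\E f_t(v)^2\lesssim\E f_t(v')^2+\frac{1+\MI_{t-1}}d .
\end{equation}
The function $\phi_L^2$ is a positive quadratic form on $\calA_1$ with trace at most $2\hsnorm{LP_1}^2$. Hence $\E_{v'}\phi_L(v')^4\lesssim\hsnorm{LP_1}^4/d^2$. We also have $(\phi-u)_+\le\phi^2/u$ for $\phi\ge0$ and $u>0$. Apply Lemma~\ref{lem:floor} given $v$, with $Q=P_1$ and $\Sigma=(n/d)I$, to get
\begin{equation}\label{eq:indep}
\sum_t\E f_t(v')^2\lesssim\frac1{\lambda d^2}\sum_t\E\int\frac{\hsnorm{LP_1}^4}{\pk}\,d\nu_t\lesssim\frac{n^2}{\lambda d^2}.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Choose $\lambda=\sqrt{n/d}$ and put $x=n\alpha^2/d^2$. Since $\alpha^4\ge1/d$,
\[
\frac\lambda d=\frac n{\lambda d^2}=\sqrt{\frac x{d\alpha^2}}\le\alpha\sqrt x .
\]
Apply Lemma~\ref{lem:info}(i) to the first $t$ queries, given $T$, and insert \eqref{eq:square-fisher}--\eqref{eq:indep}. For all $t\le n$, this gives
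\[
\frac{\MI_t}d\le C\alpha x(1+\sqrt x)+\frac{Cx}n\sum_{u<t}\frac{\MI_u}d .
\]
By the discrete Gr\"onwall inequality, $1/2\le\MI_n/d\le C\alpha x(1+\sqrt x)e^{Cx}$. For small $\epsilon_0$ this forces $x\ge c\log(1/\epsilon)$.
\end{proof}

\subsection{Technical lemmas}\label{sec:lb-tech}

\subsubsection{The noise floor}

\begin{lemma}[Prior for the mask]\label{lem:prior}
Let $a\le md_2$. There is a Lipschitz function $g\ge0$ on $\Co^{md_2\times a}$, supported on $\{\opnorm T\le1/2\}$, such that $g^2$ is a probability density and
\[
\int\hsnorm{\nabla g}^2\,dT\lesssim a\,(md_2)^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta=C_0md_2$, and consider the Gaussian law with density proportional to $e^{-2\beta\hsnorm T^2}$. Its expected operator norm is $O(\sqrt{md_2/\beta})$ \cite[Section~4.4]{Ver18}. For a large absolute constant $C_0$, it therefore gives $\{\opnorm T\le1/4\}$ probability at least $1/2$.

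Take $g(T)$ proportional to $\chi(T)e^{-\beta\hsnorm T^2}$, where $\chi(T)=\min\{1,(2-4\opnorm T)_+\}$. The function $\chi$ is $4$-Lipschitz, and $\chi^2$ has Gaussian mean at least $1/2$. With expectation under the Gaussian law,
\[
\int\hsnorm{\nabla g}^2\,dT\le2\E(4+2\beta\hsnorm T)^2\lesssim1+\beta\,amd_2 .\qedhere
\]
\end{proof}

We use Hardy's inequality in the following form. If $m\ge2$, $x_0\in\Co^m$, and $h:\Co^m\to\mathbb R$ is Lipschitz with compact support, then
\begin{equation}\label{eq:hardy}
\int\frac{h(x)^2}{\|x-x_0\|^2}\,dx\le\frac1{(m-1)^2}\int\|\nabla h(x)\|^2\,dx .
\end{equation}
It follows by integrating $h^2$ against $\operatorname{div}(x/\|x\|^2)=(2m-2)/\|x\|^2$, integrating by parts, and applying the Cauchy--Schwarz inequality.

\begin{lemma}[Noise floor]\label{lem:floor}
Let $T$ have density $g^2$. Consider a channel whose Kraus operators are those of the mask $N_T$ in \eqref{eq:mask}, together with fixed operators that do not depend on $T$. Run a deterministic fixed-input protocol with $n\ge am^2d_2$ queries. Then, for every fixed projector $Q\preceq P_1$,
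\[
\sum_{t=1}^n\E\int\frac{\hsnorm{LQ}^4}{p_{N_T}(L)}\,d\nu_t\lesssim\frac{nd_2}{m^2}\,\opnorm{Q\Sigma Q}.
\]
The expectation is over $T$ and the outcomes before query $t$. The integrand is read as zero when $LQ=0$.
\end{lemma}

\begin{proof}
Let $p$ be the full outcome density. For a transcript of length $t$, define
\[
h_t(T)=g(T)\prod_{u\le t}\sqrt{p(L_u)},\qquad S_t=\nabla_T\log h_t^2 .
\]
Thus $h_t^2$ is the joint density of $T$ and the first $t$ outcomes, and $S_t$ is a stack with blocks $S_{t,1},\dots,S_{t,m}$. Each $\sqrt{p(L_u)}$ is the norm of a vector that depends smoothly on $T$ near the support of $g$. Hence $h_t$ is Lipschitz with compact support, and $\nabla h_t=\frac12h_tS_t$ almost everywhere, with both sides zero where $h_t=0$.

\smallskip\noindent\textbf{Step 1 (size of the score).}
On the support of $g$ we have $I-T^\dagger T\succeq\frac34I$. At such matrices the derivative of the square root has norm at most $1/\sqrt3$ in Hilbert--Schmidt norm. The derivative of $T\mapsto T^\dagger T$ has norm at most $1$. It follows that $\hsnorm{\dot N_T}\le\hsnorm{\dot T}$, and \eqref{eq:deriv} gives $\hsnorm{\nabla_Tp}^2\le4p$.

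The sequence $S_0,\dots,S_n$ is a martingale for the filtration generated by $T$ and the outcomes. By \eqref{eq:marginals}, each increment has second moment at most $4d_2$. With Lemma~\ref{lem:prior},
\begin{equation}\label{eq:score}
\E\hsnorm{S_n}^2\le4\int\hsnorm{\nabla g}^2\,dT+4nd_2\lesssim nd_2 .
\end{equation}

\smallskip\noindent\textbf{Step 2 (one outcome).}
Fix the first $t-1$ outcomes and a matrix $L$ with $LQ\ne0$. The space of stacks $T$ is a disjoint union of parallel affine copies of $\Co^m$, each parametrized isometrically by
\[
T_i=T_i^0+x_i\,\frac{LQ}{\hsnorm{LQ}},\qquad x\in\Co^m .
\]
On each copy, $\ip L{T_iP_1}=\ip L{T^0_iP_1}+x_i\hsnorm{LQ}$. Keeping only the first $m$ operators of the mask, we get
\[
p_{N_T}(L)\ge\tfrac12\hsnorm{LQ}^2\,\|x-x_0\|^2
\]
for some $x_0$ depending on the copy. Moreover,
\[
\|\nabla_xh_{t-1}\|^2=\frac{h_{t-1}^2}{4\hsnorm{LQ}^2}\sum_i|\ip L{S_{t-1,i}Q}|^2 .
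\]
Apply \eqref{eq:hardy} on each copy and integrate over the copies. This gives
\begin{equation}\label{eq:one-outcome}
\int\frac{\hsnorm{LQ}^4}{p_{N_T}(L)}\,h_{t-1}^2\,dT
\le\frac1{2(m-1)^2}\int\sum_i|\ip L{S_{t-1,i}Q}|^2\,h_{t-1}^2\,dT .
\end{equation}

\smallskip\noindent\textbf{Step 3 (all outcomes and queries).}
Given the history, $\nu_t$ does not depend on $T$, and $S_{t-1}$ does not depend on $L$. Integrate \eqref{eq:one-outcome} against $\nu_t$, use \eqref{eq:tester}, and then integrate over histories:
\[
\E\int\frac{\hsnorm{LQ}^4}{p_{N_T}(L)}\,d\nu_t\le\frac{\E\hsnorm{S_{t-1}Q\sqrt{\sigma_t}}^2}{2(m-1)^2}.
\]
Since $Q\sqrt{\sigma_t}$ is deterministic and $(S_u)$ is a martingale, replacing $S_{t-1}$ by $S_n$ can only increase the right side. The sum over $t$ is therefore at most
\[
\frac{\E\tr(S_nQ\Sigma QS_n^\dagger)}{2(m-1)^2}\le\frac{\opnorm{Q\Sigma Q}}{2(m-1)^2}\,\E\hsnorm{S_n}^2 ,
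\]
and \eqref{eq:score} completes the proof.
\end{proof}

\subsubsection{Geometry of the hard family}

\begin{lemma}[Random stacks]\label{lem:random}
Let $K:\Co^k\to\Co^m\otimes\Co^d$ be a Haar-random isometry, with $md\ge2$, viewed as a stack of length $m$. Then $\E\mu(K)\lesssim(k+m+d)/(md)$.
\end{lemma}

\begin{proof}
The number $\sqrt{\mu(K)}$ is the maximum of $|(\bra z\otimes\bra y)K\ket x|$ over unit vectors $x,y,z$. Restricting each vector to a $\frac16$-net loses at most a factor $2$, and leaves at most $13^{2(k+m+d)}$ triples. For each triple, $K\ket x$ is a uniform unit vector, so the squared overlap exceeds $u$ with probability at most $e^{-(md-1)u}$. Take a union bound and integrate over $u$.
\end{proof}

\begin{lemma}[Separation in diamond norm]\label{lem:sep}
Two channels of the form \eqref{eq:family} that differ only in the isometry $J$ satisfy
\[
\dnorm{\calE_J-\calE_{J'}}\ge\frac{\alpha\,\hsnorm{J-J'}^2}{2\sqrt{kmd_2\,\mu(G)}} .
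\]
\end{lemma}

\begin{proof}
Let $\Delta=J-J'$, and let $P\preceq P_1$ be a projector of rank $k$ with $P\Delta=\Delta$. Consider the states
\[
\rho=\frac Pk,\qquad\rho_0=\sum_{j=1}^b\frac{m_j}m\ketbra{v_j}{v_j}.
\]
By the construction of $U$, the vectors $\ket{e_i}=\sqrt m\,\kett{U_i\sqrt{\rho_0}}$ are orthonormal. The operator $X=\kett{\sqrt\rho}\bbra{\sqrt{\rho_0}}$ has trace norm $1$. The bulk and the mask vanish on $\calA_0$, so
\[
\bigl((\calE_J-\calE_{J'})\otimes\id\bigr)(X)=\frac\alpha{\sqrt{km}}\,M,
\qquad M=\sum_{i=1}^m\kett{G_i\Delta^\dagger}\bra{e_i}.
\]
Since $G$ is an isometry, $\hsnorm M=\hsnorm\Delta$. Since $G[z]$ has rank at most $d_2$ and $\opnorm\Delta\le2$,
\[
\opnorm M=\max_{\|z\|=1}\hsnorm{G[z]\Delta^\dagger}\le2\sqrt{d_2\,\mu(G)} .
\]
The claim follows from $\hsnorm M^2\le\trnorm M\opnorm M$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Both protocols are built from the two-batch estimator of \cite{CO26}, whose guarantees we state in Fact~\ref{fact:twobatch}. Its error is governed by the operator
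\begin{equation}\label{eq:H}
H_s(\sigma)=(\calE^c)^\dagger\bigl((\calE^c(\sigma)+sI)^{-1}\bigr),
\end{equation}
where $s>0$ and $\calE^c$ is any complementary channel of $\calE$. The choice of $\calE^c$ does not affect $H_s(\sigma)$. For Kraus rank at most $r$, we have \cite[Lemma~2.12]{CO26}
\begin{equation}\label{eq:H-facts}
0\preceq H_s(\sigma)\preceq s^{-1}I,\qquad\tr(\sigma H_s(\sigma))\le r .
\end{equation}
Throughout this section, $\ell=\lfloor\log_2d_1\rfloor+1$.

\begin{algorithm}[ht]
\caption{Halving the input space using Choi states}\label{alg:halve}
\KwIn{$d_1,d_2,r$ and $0<s\le1/r$}
\KwOut{Projectors $I=P_1\succeq\dots\succeq P_{\ell+1}=0$ and maps $\widehat\calF_1,\dots,\widehat\calF_\ell$}
$P_1\leftarrow I$\;
\For{$j\leftarrow1$ \KwTo $\ell$}{
$a_j\leftarrow\operatorname{rank}P_j$;\quad $r_j\leftarrow\min\{r,a_jd_2\}$\;
Measure the references of fresh Choi states with $\{P_j^{\mathrm T},I-P_j^{\mathrm T}\}$, accepting the first outcome\;
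Run the two-batch estimator on the accepted copies as they arrive, with rank $r_j$, parameter $s$ and failure probability $1/(9\ell)$, to obtain $(\widehat\calF_j,\widehat H_j)$\;
$P_{j+1}\leftarrow$ projector onto the top $\lfloor a_j/2\rfloor$ eigenvectors of $\widehat H_j$ in $\ran P_j$\;
}
\end{algorithm}

Let $\calE_j$ be the restriction of $\calE$ to inputs in $\ran P_j$, and put $\Pi_j=P_j-P_{j+1}$. Lemma~\ref{lem:halve} gives the cost and the guarantees of Algorithm~\ref{alg:halve}.

\subsection{A fixed maximally entangled input}

\begin{theorem}\label{thm:zero}
For $0<\epsilon\le1$, a Choi-state protocol learns every $\calE\in\qchannel^r_{d_1,d_2}$ to diamond-norm error $\epsilon$, with probability at least $2/3$, from $O(d_1d_2r^2\epsilon^{-4}\log^6(2d_1))$ queries.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:halve} with $s=\epsilon^2/(900\ell^2r)$, and work on the event of Lemma~\ref{lem:halve}. Every operator $X$ on $\HA$ decomposes as
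\[
X=\sum_{j=1}^\ell(P_jXP_j-P_{j+1}XP_{j+1})=\sum_{j=1}^\ell(\Pi_jXP_j+P_{j+1}X\Pi_j).
\]
Define $\widehat\calF(X)=\sum_j\widehat\calF_j(\Pi_jXP_j+P_{j+1}X\Pi_j)$. Each of the $2\ell$ terms has the projector $\Pi_j$ on one side. By Lemma~\ref{lem:halve}(ii) and Lemma~\ref{lem:block},
\[
\dnorm{\widehat\calF-\calE}\le2\ell\sqrt{14rs\cdot4}\le15\ell\sqrt{rs}=\frac\epsilon2 .
\]
Output a channel closest to $\widehat\calF$ in diamond norm; this at most doubles the error. The number of queries is $O(d_1d_2r^2\epsilon^{-4}\ell^5\log(2\ell))$.
\end{proof}

\subsection{One change of input}

\begin{theorem}\label{thm:one}
For $0<\epsilon\le1$, an incoherent protocol that changes its input state only once learns every $\calE\in\qchannel^r_{d_1,d_2}$ to diamond-norm error $\epsilon$, with probability at least $2/3$, from $O(d_1d_2r^2\epsilon^{-2}\log^4(2d_1))$ queries.
\end{theorem}

\begin{proof}
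Run Algorithm~\ref{alg:halve} with $s=\epsilon/(30\ell r)$, and work on the event of Lemma~\ref{lem:halve}.

\medskip\noindent\textbf{The second input.}
Put
\[
\bar\sigma=\frac I{2d_1}+\frac1{2\ell}\sum_{j=1}^\ell\frac{P_j}{a_j},\qquad
s'=\frac s{2\ell},\qquad\bar H=H_{s'}(\bar\sigma).
\]
For each $j$ we have $\calE^c(\bar\sigma)+s'I\succeq\frac1{2\ell}(\calE^c(P_j/a_j)+sI)$. Inversion reverses the order, so $\bar H\preceq2\ell H_s(P_j/a_j)$. Since $\sum_j\Pi_j=I$, Lemma~\ref{lem:halve}(i) gives
\[
\opnorm{\bar H}\le\sum_j\opnorm{\bar H^{1/2}\Pi_j\bar H^{1/2}}=\sum_j\opnorm{\Pi_j\bar H\Pi_j}\le14\ell^2r .
\]

\medskip\noindent\textbf{Estimation.}
Switch the input to $\kett{\sqrt{\bar\sigma}}$, and run the two-batch estimator with parameter $s'$ and failure probability $1/9$. By Fact~\ref{fact:twobatch}(ii) and Lemma~\ref{lem:block} with $P=P'=I$, its error is at most $2s'(14\ell^2r+r)\le\epsilon/2$. Output a closest channel.

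The total failure probability is at most $1/3$. The two phases use $O(d_1d_2r^2\epsilon^{-2}\ell^3\log(2\ell))$ and $O(d_1d_2r^2\epsilon^{-2}\ell^4)$ queries.
\end{proof}

\subsection{Technical lemmas}

We say that a completely positive map $\calR$ \emph{dominates} a map $\calD$ if both $\calR+\calD$ and $\calR-\calD$ are completely positive.

\begin{fact}[Two-batch estimator {\cite[Proposition~3.15 and its proof]{CO26}}]\label{fact:twobatch}
Let $\calE\in\qchannel^r_{d_1,d_2}$, let $\sigma\succeq I/(2d_1)$ be a state, and let $0<s\le1/r$ and $0<\delta<1$. Put $H=H_s(\sigma)$. From $O(d_1d_2s^{-2}\log(6/\delta))$ incoherent queries with input $\kett{\sqrt\sigma}$, one can compute a map $\widehat\calF$ and a Hermitian matrix $\widehat H$ such that, with probability at least $1-\delta$:
\begin{enumerate}[label=\rm(\roman*)]
\item $\frac34(H+rI)\preceq\widehat H+rI\preceq\frac54(H+rI)$;
\item $\widehat\calF-\calE$ is dominated by a map $\calR$ with $\calR^\dagger(I)\preceq2s(H+rI)$.
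\end{enumerate}
\end{fact}

Part (i) is in the statement of the cited proposition. Part (ii) is contained in its proof, whose notation we use for this paragraph only. There $\widehat\calF=\Phi_\sigma(\widehat Z)$ and $\calE=\Phi_\sigma(Z+sF)$, where $\Phi_\sigma$ sends positive operators to completely positive maps. Step~3 of that proof gives
\[
\pm(\widehat Z-Z-sF)\preceq\Gamma:=\tfrac{71}{64}sF+\tfrac{16}sEWW^\dagger E+ERE .
\]
We have $\Phi_\sigma(F)^\dagger(I)=H$. The two bounds that end Step~1 show that the last two terms add at most $65\cdot2^{-16}rs\,I$ to $\Phi_\sigma(\Gamma)^\dagger(I)$. So $\calR=\Phi_\sigma(\Gamma)$ satisfies (ii).

\begin{lemma}[Off-diagonal blocks]\label{lem:block}
Let $\calR$ dominate $\calD$, and let $P,P'$ be projectors. The map $X\mapsto\calD(PXP')$ has diamond norm at most
\[
\opnorm{P\calR^\dagger(I)P}^{1/2}\,\opnorm{P'\calR^\dagger(I)P'}^{1/2}.
\]
\end{lemma}

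\begin{proof}
Since $-C_\calR\preceq C_\calD\preceq C_\calR$, we have $C_\calD=C_\calR^{1/2}MC_\calR^{1/2}$ with $\opnorm M\le1$. Reshape the columns of $C_\calR^{1/2}$ into a Kraus stack $K$ of $\calR$. Then $K^\dagger K=\calR^\dagger(I)$ and
\[
\calD(X)=\sum_{i,j}M_{ij}K_iXK_j^\dagger=\tr_{\mathrm E}\bigl((M^{\mathrm T}\otimes I)KXK^\dagger\bigr),
\]
where $\mathrm E$ is the register that indexes the stack. The partial trace does not increase the trace norm, also in the presence of a reference. The diamond norm in question is therefore at most $\opnorm{KP}\opnorm{KP'}$.
\end{proof}

\begin{lemma}[Guarantees of the halving procedure]\label{lem:halve}
With probability at least $7/9$, Algorithm~\ref{alg:halve} finishes within a fixed budget of $O(d_1d_2s^{-2}\ell\log(2\ell))$ Choi states, and for every $j$:
\begin{enumerate}[label=\rm(\roman*)]
\item $\opnorm{\Pi_jH_s(P_j/a_j)\Pi_j}\le7r$;
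\item $\widehat\calF_j-\calE_j$ is dominated by a map $\calR_j$ with $\opnorm{\Pi_j\calR_j^\dagger(I)\Pi_j}\le14rs$ and $\opnorm{\calR_j^\dagger(I)}\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ranks are $a_j=\lfloor d_1/2^{j-1}\rfloor$, so $P_{\ell+1}=0$. At level $j$, a copy is accepted with probability $a_j/d_1$, and it is then a Choi state of $\calE_j$. The filter and the measurement that follows it form one measurement of a single copy.

The channel $\calE_j$ has Kraus rank at most $r_j$, so the estimator needs $O(a_jd_2s^{-2}\log(2\ell))$ accepted copies. The expected total number of Choi states is thus $O(d_1d_2s^{-2}\ell\log(2\ell))$. We stop at nine times this expectation, which happens with probability at most $1/9$. Except with a further probability $1/9$, the conclusions of Fact~\ref{fact:twobatch} hold at every level.

We now work on $\ran P_j$. By \eqref{eq:H}, the operator that governs the estimator for $\calE_j$ is $H_j=P_jH_s(P_j/a_j)P_j$. By \eqref{eq:H-facts}, $\tr H_j\le r_ja_j$. Hence $\widehat H_j+r_jI$ is positive with trace at most $\frac52r_ja_j$. Every eigenvalue after the top $\lfloor a_j/2\rfloor$ is then at most $5r_j$, and so
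\[
\opnorm{\Pi_j(H_j+r_jI)\Pi_j}\le\tfrac43\cdot5r_j\le7r .
\]
This proves (i). With Fact~\ref{fact:twobatch}(ii), it also gives the first bound in (ii). The second bound follows from $2s(s^{-1}+r_j)\le4$.
\end{proof}

\section*{Statement on the use of AI}
An AI system produced the results and the text of this paper. The proofs have not been independently checked.

\end{document}
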